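\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\CBM}{\mathsf{CBM}}
\newcommand{\TV}{\mathsf{TV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Differentially Private Synthesis of Censored Block Models:\\ Mechanism and Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

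\begin{document}
\maketitle

\begin{abstract}
A curator holds one graph from a censored block model (CBM) of logarithmic degree and does not know its community labels. We ask when the curator can publish, under edge differential privacy (DP), a graph that is close in total variation to a CBM with the same labels. For every fixed privacy budget $\epsilon$, outside one critical case, we determine the sharp threshold on the density of the published graph. The threshold is positive even where exact recovery of the labels is impossible. In that regime, the original density can be approached if and only if $\epsilon$ is at least an explicit constant. As $\epsilon\to0$, the best density decays like $e^{-\Theta(1/\epsilon)}$.
\end{abstract}

\section{Introduction}

Community detection asks for a hidden partition of the vertices of a network. In the censored block model (CBM) \cite{abbs}, each of $n$ vertices carries a label $\pm1$. The product of two labels is observed with probability $p$, and an observation is wrong with probability $\zeta$. For $p=a\log(n)/n$, exact recovery of the labels has its threshold at $a(\sqrt{1-\zeta}-\sqrt\zeta)^2=1$ \cite{hwx}.

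Seif, Xie, Goldsmith and Poor \cite{source} studied streams of such graphs under edge differential privacy (DP). Their local mechanism rests on a closure property: ternary randomized response turns a CBM into another CBM with the same labels. Tools built for raw data, such as semidefinite programming and CUSUM tests, therefore apply to the private graphs. However, at a fixed budget $\epsilon$, the Kullback--Leibler (KL) divergence between two labelings is multiplied by a factor of order $\log(n)/n$. Their central mechanisms release labels or an alarm, but no graph.

We ask how well a trusted curator can do while keeping the closure property. \emph{Which CBMs can be produced privately from a given one, with the same unknown label at every vertex?} If private exact recovery is possible, the curator can recover the labels and draw a new graph. Otherwise this approach fails, since a misclassified vertex receives the edges of a typical member of the wrong community. A synthetic graph must contain the right numbers of ambiguous, misleading and exceptionally clear vertices, although the curator cannot tell which vertices are misleading.

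We find the exact threshold $b^*$ for producing a CBM with edge probability $b\log(n)/n$ and any prescribed noise level (Theorems~\ref{thm:suff} and~\ref{thm:conv}). It is positive for all $a,\epsilon>0$, so a constant fraction of the KL divergence can always be kept; see Table~\ref{tab}. Below the exact recovery threshold, we identify the smallest budget at which the original parameters can be approached (Proposition~\ref{prop:free}). We also show that strong privacy has an exponential cost in density (Proposition~\ref{prop:high}). The results are information-theoretic, and we make no claim about running time.

\begin{table}[h]
\centering
\caption{Private release of a CBM at a fixed budget $\epsilon$.}\label{tab}
\begin{tabular}{llll}
\toprule
Mechanism & Setting & Needs exact recovery & Ratio of output to input KL divergence\\
\midrule
Graph perturbation \cite{source} & local & no & $\Theta(\log(n)/n)$\\
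Recover, then resample & central & yes & any constant\\
This paper & central & no & a constant, arbitrarily close to optimal\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Works}
Work on edge-private block models has concentrated on estimating the labels \cite{snvt,chen23,source}. Most recently, Chen, Sridharan and Steurer \cite{css} obtained $o(n)$ errors in polynomial time for every fixed $\epsilon$ whenever the signal-to-noise ratio diverges. Such a guarantee does not control the law of a resampled graph in total variation. Private sampling was introduced by Raskhodnikova et al.\ \cite{rsss}, following work on sample amplification \cite{agsv}, and was continued in \cite{ghkm}. There, many independent samples are used to produce one. Here the input is a single graph, and the output has the same number of vertices. Without privacy, Mu et al.\ \cite{mpst} compare repeated binary experiments through their R\'enyi divergences, and Brennan et al.\ \cite{bbh} transform planted models in total variation. We know of no earlier published threshold for private synthesis of a block model.

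We use the exponential mechanism \cite{mt}, analyzed as in \cite{chen23,css}, noise shaped by the sensitivity norm \cite{ht}, and a propose-test-release step \cite{dl}. Our private rate functions are Poisson analogues of the divergence in \cite{azize}, and their dual form reflects the clamped likelihood ratios of \cite{ckmsu}. The positivity argument in Lemma~\ref{lem:template} is Dobrushin's induction for polymer models (see \cite{ss}), used in the spirit of realizability theorems for dilute point processes \cite{kls}.

\paragraph{Notation}
We write $L=\log n$ and $(x)^+=\max\{x,0\}$. Model parameters and $\epsilon$ are fixed as $n\to\infty$. An event holds \emph{w.h.p.} if its probability tends to one, and a quantity is \emph{negligible} if it is $n^{-\omega(1)}$. Sign vectors are multiplied entrywise, and $\bx^S$ is $\bx$ with the signs in $S$ reversed. The matrix $\bx\cdot\bA$ has entries $x_ix_jA_{ij}$.

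\section{Problem Setup}

\subsection{Data Model}
Under $\CBM(\bs,p,\zeta)$, the matrix $\bA$ is symmetric with zero diagonal. Its entries above the diagonal are independent, and $A_{ij}$ equals $\sigma_i\sigma_j$, $-\sigma_i\sigma_j$ or $0$ with probabilities $p(1-\zeta)$, $p\zeta$ and $1-p$. For $a,b>0$ and $\zeta,\xi\in(0,1/2)$, put $p=aL/n$. The input and target laws are
\[
P_{\bs}=\CBM(\bs,aL/n,\zeta),\qquad Q_{\bs}=\CBM(\bs,bL/n,\xi).
\]
As in \cite{source}, the parameters $a,\zeta$ are known. We write $\theta=1-2\zeta$ and $\beta=\log\frac{1-\xi}{\xi}$.

\subsection{Private Synthesis of Graphs}
Two matrices are adjacent if they differ at one pair $\{i,j\}$, so an edge may be added, removed or reversed in sign. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-edge centrally DP (CDP) if $\Pr(\mathcal M(\bA)\in\mathcal E)\le e^\epsilon\Pr(\mathcal M(\bA')\in\mathcal E)+\delta$ for all events $\mathcal E$ and all adjacent $\bA,\bA'$.

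\begin{definition}[Synthesis]
A sequence of mechanisms \emph{synthesizes} $(b,\xi)$ if $\max_{\bs}\TV(\mathcal MP_{\bs},Q_{\bs})\to0$, where $\mathcal MP_{\bs}$ is the law of $\mathcal M(\bA)$ for $\bA\sim P_{\bs}$.
\end{definition}
Thus even an observer who knows $\bs$ cannot distinguish the output from a genuine sample of $Q_{\bs}$.

\subsection{Rate Functions}
Let $v(1)=(1,0)$, $v(-1)=(0,1)$ and $v(0)=(0,0)$. The \emph{profile} of vertex $i$ is $\kappa_i=\sum_jv(A_{ij}\sigma_j)$, which counts the votes for each value of $\sigma_i$. Distances in $\mathbb R^2$ refer to the norm
\[
\|z\|=\max\{|z[1]|,\ |z[2]|,\ |z[1]+z[2]|\},
\]
which is the number of edge changes needed to move a profile by $z$. Put $\mu_+=(a(1-\zeta),a\zeta)$ and $\mu_-=(a\zeta,a(1-\zeta))$. For $z\in\mathbb R_+^2$ and $y\in\mathbb R^2$, define
\[
I_\pm(z)=\sum_{k=1}^2\Big(z[k]\log\frac{z[k]}{\mu_\pm[k]}-z[k]+\mu_\pm[k]\Big),\qquad
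J_\pm(y)=\min_{z\in\mathbb R_+^2}\{I_\pm(z)+\epsilon\|y-z\|\}.
\]
The functions $J_\pm$ are convex, $\epsilon$-Lipschitz, at most $I_\pm$, and zero only at $\mu_\pm$. Swapping coordinates exchanges $+$ and $-$. Finally, let
\[
\cZ=\{z:\min(I_+(z),I_-(z))\le1\},\qquad \Gamma=\min_{z\in\cZ}\max(J_+(z),J_-(z)),\qquad \bar s=J_-(\mu_+).
\]
The compact set $\cZ$ describes the scaled profiles that occur among $n$ vertices. Note that $0<\Gamma\le\bar s$.

\section{Proposed Method: Private Profiles and a Template Graph}

The mechanism has four steps, and only the first two read the data. Put
\[
\eta=L^{-0.1},\qquad \rho=L^{-0.4},\qquad R=L/\sqrt{\log L},\qquad \Delta=L^{1.2}.
\]
Assign the vertex pairs independently to groups $1,2,3$ with probabilities $\eta,\eta,1-2\eta$. Let $\bA^{(k)}$ agree with $\bA$ on group $k$ and vanish elsewhere. If a step aborts, the output is the empty graph.

\paragraph{Step 1 (pilot estimate)}
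Draw $\bx\in\{\pm1\}^n$ with probability proportional to $\exp(\frac\epsilon4\sum_{i<j}A^{(1)}_{ij}x_ix_j)$. Flip each sign independently with probability $\rho$ to obtain $\hat\bs$. To estimate its number of errors, let $\hat r$ be the integer in $[\rho n/2,2\rho n]$ for which $\frac12\eta p\theta(n-2\hat r)^2$ is closest to $\sum_{i<j}A^{(2)}_{ij}\hat\sigma_i\hat\sigma_j+\operatorname{Lap}(2/\epsilon)$.

\paragraph{Step 2 (private profiles)}
An edge enters two profiles, so adding independent noise to them would spend the budget twice. To avoid this, we make the noise density nearly flat near zero. A vertex whose noise falls in the steep part of the density is silently removed from the profiles computed after it. Specifically, define a density and a weight on $\mathbb R^2$ by
\[
\varphi(u)\propto\exp\big(-L^{-0.3}\|u\|-(\epsilon-L^{-0.05})(\|u\|-3R)^+\big),\qquad w(u)=\min\{1,(2-\|u\|/R)^+\}.
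\]
Let $\cY=\{y:\dist(y,L\cZ)\le6R\}$, $z_i=\sum_jv(A^{(3)}_{ij}\hat\sigma_j)$ and $D=\max_i\dist(z_i,L\cZ)$. Continue with probability
\[
\gamma(D)=\ind\{D\le\Delta\}\big/\big(1+e^{\eta(D-3R)}\big),
\]
and abort otherwise. Then visit the vertices in a uniformly random order. At vertex $i$, compute $\tilde z_i=\sum_jw_j\,v(A^{(3)}_{ij}\hat\sigma_j)$, where $w_j=w(u_j)$ if $j$ has been visited and $w_j=1$ otherwise. Draw $y_i$ from the sub-probability density
\begin{equation}\label{eq:draw}
\frac{\varphi(y-\tilde z_i)\,\ind\{y\in\cY\}}{\max\{1-L^{-3},\ \int_{\cY}\varphi(y'-\tilde z_i)\,dy'\}},
\end{equation}
aborting with the remaining probability, and set $u_i=y_i-\tilde z_i$. Later steps use only $\hat r$ and $y_1,\dots,y_n$.

\paragraph{Step 3 (template)}
Draw a target graph $\bB$ with fresh uniform labels. We show that its posterior is approximately the law of a random vector $\bm\tau'$ followed by \emph{independent} sign flips, at rates $q_i$ that depend on how clear vertex $i$ is in $\bB$. Draw such a vector $\bm\tau'$.

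\paragraph{Step 4 (matching and calibration)}
Convert each $y_i$ into a label $\tau_i$ and a confidence grade. Match template vertices to real vertices by a bijection $\pi$, in order of confidence. Add flips to $\bm\tau$ so that its errors imitate independent errors of rates $q_i$. Output
\begin{equation}\label{eq:out}
\tilde A_{\pi(i)\pi(j)}=\tau_{\pi(i)}\tau_{\pi(j)}\,\tau'_i\tau'_j\,B_{ij}.
\end{equation}
The curator's own mistakes thus supply the flips of Step~3. Appendices~\ref{app:template} and~\ref{app:match} specify these two steps in full.

\section{Theoretical Analysis}

We first state the threshold and then evaluate it in two regimes. The proofs are in the appendices.

\subsection{Conditions for Private Synthesis}
The input is summarized by the curve
\begin{equation}\label{eq:Psi}
\Psi(s)=\begin{cases}
\min\{J_+(z):z\in\cZ,\ J_-(z)\le s\},&0\le s\le\bar s,\\
-\min_{z\in\mathbb R_+^2}\{I_+(z)+(s-J_-(z))^+\},&s\ge\bar s.
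\end{cases}
\end{equation}
For the target, let $H_b(x)=\sup_t\{tx-b((1-\xi)e^t+\xi e^{-t}-1)\}$. This convex function vanishes at $\bar x=b(1-2\xi)$ and satisfies $H_b(-x)=H_b(x)+\beta x$. Define $\Phi_b$ on $[0,\infty)$ by
\[
\Phi_b(H_b(-x))=\sgn(\bar x-x)\,H_b(x),\qquad x\ge-\bar x.
\]
Informally, both curves describe a test of one label at false positive rate $n^{-s}$. A positive value $t$ means that the test misses with probability $n^{-t}$. A negative value $-t$ means that it detects with probability only $n^{-t}$. The set $\cZ$ appears because a curator may refuse atypical inputs. The threshold is
\begin{equation}\label{eq:bstar}
b^*=\sup\{b>0:\ \min(1,\Phi_b(s))\le\Psi(s)\ \text{ for all }s\in(0,1]\}.
\end{equation}

\begin{theorem}[Sufficient Condition]\label{thm:suff}
Suppose $\Gamma\ne1$ and $b<b^*$. Then $(b,\xi)$ is synthesized by $(\epsilon,\delta_n)$-edge CDP mechanisms with $\delta_n=n^{-\omega(1)}$.
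\end{theorem}
\noindent The proof is in Appendix~\ref{app:suff}. When $\Gamma>1$, we have $b^*=\infty$, and Steps 1 and 2 recover the labels exactly. When $\Gamma<1$, the threshold is finite.

\begin{theorem}[Converse Result]\label{thm:conv}
Suppose $\Gamma\ne1$ and $b>b^*$. Then no sequence of $(\epsilon,1/n)$-edge CDP mechanisms synthesizes $(b,\xi)$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:conv}. The threshold is therefore the same for all $\delta=n^{-C}$ with $C\ge1$, including the value $n^{-2}$ used in \cite{source}.

\begin{remark}[Exact Recovery]
Private exact recovery allows synthesis at every density, so it is impossible when $\Gamma<1$ and $\delta\le1/n$. Hence the conditions $a(\sqrt{1-\zeta}-\sqrt\zeta)^2>1$ and $a>3/\epsilon$ in \cite[Theorem~IV.2]{source} need strengthening. They hold at $(a,\zeta,\epsilon)=(12,0.3,0.3)$, where $z=(6,5.5)$ has $I_+(z)<0.82$ and $J_-(z)\le\epsilon\|z-\mu_-\|=0.87$.
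\end{remark}

\subsection{The Cost of Privacy}

\begin{proposition}[Critical Budget]\label{prop:free}
Let $\xi=\zeta$ and $a(\sqrt{1-\zeta}-\sqrt\zeta)^2<1$. Let $t^*$ be the positive root of
\[
a\big[1+\zeta(t-1)e^{t}-(1-\zeta)(t+1)e^{-t}\big]=1.
\]
Then $\Gamma<1$ and $b^*\le a$. Moreover, $b^*=a$ if and only if $\epsilon\ge2t^*$.
\end{proposition}
\noindent For example, at $a=2$ and $\zeta=0.1$ exact recovery is impossible even without privacy. Yet every density $b<2$ can be synthesized once $\epsilon\ge2t^*\approx2.48$.

\begin{proposition}[High Privacy]\label{prop:high}
We have $b^*>0$ for all parameter values. For fixed $a,\zeta,\xi$,
\[
b^*=\exp\Big(-(1+o(1))\,\frac{\log((1-\xi)/\xi)}{a(1-2\zeta)\,\epsilon}\Big)\qquad\text{as }\epsilon\to0.
\]
\end{proposition}
\noindent Both propositions are proved in Appendix~\ref{app:props}. The exponential cost comes from the clearest vertices. A sparse target has a few vertices of high degree whose labels have odds of about $n^{\beta/\log(1/b)}$, while privacy permits odds of only about $n^{a\theta\epsilon}$.

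\begin{remark}[Streams]
The mechanism can be applied separately to each graph of a stream whose labels change. Over any fixed horizon, the result is within $o(1)$ in total variation of a target stream with the same labels and change-point. Any number of detectors can then be run at no further privacy cost. This does not by itself bound the average run length over long horizons.
\end{remark}

\section{Conclusion and Discussion}
Private synthesis of a CBM is decided by comparing two single-vertex testing curves, and it remains possible far below exact recovery. The boundary cases $\Gamma=1$ and $b=b^*$ are not settled here. The converse covers $\delta=0$, but we do not know whether pure DP attains the same threshold. An efficient implementation is also left open.

\appendices

\section{Ancillary Lemmas}

Throughout, $n$ is large and $H=H_b$. We use three standard facts.
\begin{itemize}
\item In a graph of maximum degree $d$, a vertex lies in at most $(ed)^k$ connected sets of size $k$.
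\item If $F$ is a function of independent variables and $F^{(l)}$ results from resampling the $l$th, then $\operatorname{Var}F\le\sum_l\bE[((F-F^{(l)})^+)^2]$ (Efron--Stein \cite[Theorem~3.1]{blm}).
\item A sum of independent Bernoulli variables whose variance diverges is within $o(1)$ in total variation of the discretized normal law with the same mean and variance parameters \cite[Chapter~7]{cgs}.
\end{itemize}

\begin{lemma}\label{lem:basic}
(i) A sum of independent Bernoulli variables with mean $O(L^{0.9})$ exceeds $R/10$ with negligible probability.

(ii) Under $\CBM(\one,(a+O(\eta))L/n,\zeta)$, a given degree exceeds $\Delta$ with negligible probability. For every large constant $C$, it exceeds $CL$ with probability at most $n^{-2}$. Uniformly over $\kappa\in\mathbb Z_+^2$ with $\|\kappa\|\le CL$,
\[
\log\Pr(\kappa_i=\kappa)=-LI_+(\kappa/L)+O(L^{0.9}).
\]

(iii) In that model, if $\kappa/L\to z$ and $I_+(z)<1$, then the number $N_\kappa$ of vertices with profile $\kappa$ satisfies $\bE N_\kappa^2=(1+o(1))(\bE N_\kappa)^2$.

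(iv) Let $X_i$ be the row sums under $Q_{\one}$. Then $n^{-H(x)+o(1)}$ bounds $\Pr(X_i\le xL)$ for $x\le\bar x$, and it bounds $\Pr(X_i\ge xL)$ for $x\ge\bar x$. If $H(x)<1$, then w.h.p. at least $n^{1-H(x)-o(1)}$ vertices have $|X_i-xL|\le2$.
\end{lemma}
\begin{proof}
Part (i) and the degree bounds follow from the tail bound $(e\cdot\text{mean}/t)^t$. The estimate in (ii) is Stirling's formula for a multinomial law.

For (iii), let $P'$ be the law of a profile with one term omitted. Then
\[
\Pr(\kappa_1=\kappa_2=\kappa)=\sum_{s\in\{0,\pm1\}}\Pr(A_{12}=s)\,P'(\kappa-v(s))^2.
\]
Since $P'(\kappa-v(s))=O(P'(\kappa))$, this equals $(1+O(p))\Pr(\kappa_1=\kappa)^2$. Also $\bE N_\kappa\to\infty$, which proves (iii).

The tails in (iv) are Chernoff bounds. The value $H(x)$ is the minimum of the target's profile rate function on the line $z[1]-z[2]=x$. Applying (ii), (iii) and Chebyshev's inequality at the minimizer gives the last claim.
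\end{proof}

\begin{lemma}\label{lem:curves}
(i) $\Psi$ is nonincreasing and right-continuous. It is positive on $[0,\bar s)$. On $(\bar s,\infty)$ it is continuous, and $\bar s-s\le\Psi(s)<0$.

(ii) $\Phi_b(s)$ is continuous, strictly decreasing in $s$ and strictly increasing in $b$. Its fixed point is $H_b(0)$.

(iii) If $\Gamma>1$, then $b^*=\infty$. If $\Gamma<1$, then $H_b(0)<\Gamma$ for all $b<b^*$.
\end{lemma}
\begin{proof}
The first branch of \eqref{eq:Psi} is monotone and, by compactness, lower semicontinuous. The second is monotone and $1$-Lipschitz, and the choice $z=\mu_+$ bounds it below. The signs follow because $I_+$ and $J_+$ vanish only at $\mu_+$.

In (ii), only monotonicity in $b$ needs a calculation. We have $\Phi_b(s)=b\Phi_1(s/b)$. For $s=H_b(-x)>0$ and $t=H_b'(x)>-\beta$, differentiation gives
\[
\partial_b\Phi_b(s)=\beta\,|(1-\xi)e^t+\xi e^{-t}-1|/(t+\beta),
\]
which vanishes only at $t=0$.

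If $\Gamma>1$, then $\Psi\ge\Gamma$ on $(0,1]$, so $b^*=\infty$. If $\Gamma<1$, then $\Psi(\Gamma)\le\Gamma$. Every $b$ admissible in \eqref{eq:bstar} therefore has $\Phi_b(\Gamma)\le\Gamma$, that is, $bH_1(0)\le\Gamma$.
\end{proof}

\begin{lemma}\label{lem:pilot}
Let $r$ be the number of errors of $\hat\bs$, up to a global sign. W.h.p., $r=(1+o(1))\rho n$ and $|\hat r-r|\le\sqrt n$.
\end{lemma}
\begin{proof}
By Bernstein's inequality and a union bound, w.h.p. all $2^n$ scores $\sum_{i<j}A^{(1)}_{ij}x_ix_j$ are within $O(n\sqrt{\eta L})$ of their means. The sampled score is w.h.p. within $O(n)$ of the maximum. A labeling with $k\le n/2$ errors loses $2\eta p\theta k(n-k)\ge\eta a\theta Lk$ in mean score. Hence $\bx$ has $O(nL^{-0.45})$ errors, and the flips give $r=(1+o(1))\rho n$.

Condition on $\hat\bs$ and on $\bA^{(1)}$, which w.h.p. has $O(nL)$ edges. The statistic defining $\hat r$ then has mean $\frac12\eta p\theta(n-2r)^2+O(L^2)$ and variance $O(\eta nL)$. Its main term has slope of order $\eta L$ in $r$, so Chebyshev's inequality finishes the proof.
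\end{proof}

\section{Proof of Theorem~\ref{thm:suff}}\label{app:suff}

\subsection{Privacy}
Fix the assignment of pairs to groups. A changed entry lies in exactly one group, so it suffices to prove privacy for each group given the earlier outputs. Groups 1 and 2 use the exponential and Laplace mechanisms with sensitivity $2$. Group 3 is covered by the following lemma.

\begin{lemma}
For each $\hat\bs$ and each visiting order, Step 2 is $(\epsilon,n^{-\omega(1)})$-edge CDP, uniformly in these choices.
\end{lemma}
\begin{proof}
Number the vertices in visiting order. Let the inputs $\bA,\bA'$ of Step 2 differ at $j<j'$, and use primes for quantities computed from $\bA'$. Then $|D-D'|\le1$. The density $\varphi$ gives mass at most $e^{-L^{0.65}}$ to $\{\|u\|>R/2\}$. Let $U$ be the set of visited vertices with $\|u_i\|>R/2$ on input $\bA$. By \eqref{eq:draw}, every set $T$ satisfies
\begin{equation}\label{eq:U}
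\Pr(T\subseteq U)\le(2e^{-L^{0.65}})^{|T|}.
\end{equation}

\emph{Aborting.} If $D\le4R$, the degrees are $O(L)$. By \eqref{eq:U}, except with negligible probability no vertex has more than $R$ neighbors in $U$. Each $\tilde z_i$ is then within $5R$ of $L\cZ$, and \eqref{eq:draw} has mass one. If instead $D>4R$, then $\gamma(D)=o(1)$. In both cases,
\[
1-\gamma(D)\le\Pr(\text{abort})\le(1+o(1))(1-\gamma(D))+n^{-\omega(1)}.
\]
Since $1-\gamma(D)=(1+o(1))(1-\gamma(D'))$, this outcome satisfies the required inequality.

\emph{Other outputs.} If $D>\Delta-1$, their total probability is negligible. Otherwise $\gamma(D)\le e^\eta\gamma(D')$, and the union of the two graphs has maximum degree at most $2\Delta$. Write $\sim$ for adjacency in this union. Let $\mathcal C$ be the component containing $j,j'$ in the subgraph induced by $U\cup\{j,j'\}$. By \eqref{eq:U} and the count of connected sets, $|\mathcal C|\le\sqrt L$ except with negligible probability.

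Fix an output $(y_i)\in\cY^n$ with this property. It determines the residuals $u_i$ and $u_i'$ recursively. Put $d_i=\|u_i-u_i'\|$. We claim that $w(u_i)=w(u_i')$ for $i\notin\mathcal C$, and that
\begin{equation}\label{eq:rec}
d_i\le\ind\{i=j\}+w(u_j)\ind\{i=j'\}+\frac1R\sum_{l\in\mathcal C,\ l\sim i,\ l<i}d_l\le2.
\end{equation}
Suppose both claims hold before $i$. Then \eqref{eq:rec} follows from the definition of $\tilde z_i$, because $w$ is $(1/R)$-Lipschitz. If $i\notin\mathcal C$ has no neighbor in $\mathcal C$, then $d_i=0$. If it has one, then $i\notin U$, so $\|u_i\|,\|u_i'\|\le R$ and both weights are $1$. This completes the induction.

Summing \eqref{eq:rec} over $\mathcal C$ gives $\sum_{l\in\mathcal C}d_l\le3$. Summing over all vertices then gives $\sum_id_i\le2+6\Delta/R$. We now compare the logarithms of the two output densities.
\begin{itemize}
\item The terms $L^{-0.3}\|u_i\|$ change by $O(L^{-0.3}\Delta/R)=o(L^{-0.05})$ in total.
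\item At most $(2\Delta+1)\sqrt L$ denominators in \eqref{eq:draw} change, and each contributes $O(L^{-3})$.
\item The terms $(\|u_i\|-3R)^+$ change only for $i\in\mathcal C$. If the term at $j$ changes, then $\|u_j\|>2R$, so $w(u_j)=0$. By \eqref{eq:rec}, their total change is at most $1+3\sqrt L/R$.
\end{itemize}
Including the factor $\gamma$, the log density ratio is at most $\epsilon-L^{-0.05}+o(L^{-0.05})\le\epsilon$.
\end{proof}

\subsection{Accuracy of the Profiles}
Reversing the sign of vertex $i$ in the input and the pilot swaps the coordinates of $y_i$, in law. The remaining steps respect this symmetry, and \eqref{eq:out} is unchanged when $\bm\tau$ is negated. We may therefore assume that $\bs=\one$ and that $\hat\bs$ has $r\le n/2$ negative entries.

Condition on $\bA^{(1)}$, $\bA^{(2)}$ and the outputs of Step 1. Let $\mathcal O$ be the set of edges of these two matrices. We may assume that $\mathcal O$ has maximum degree at most $\Delta$ and that the conclusions of Lemma~\ref{lem:pilot} hold. The matrix $\bA^{(3)}$ is distributed as an independent
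\[
\bar\bA\sim\CBM\big(\one,(1-2\eta)p/(1-2\eta p),\zeta\big)
\]
with the entries in $\mathcal O$ erased. In this subsection, $\kappa_i$ is the profile in $\bar\bA$.

We analyze an \emph{ideal process} that never aborts. Each vertex has an independent seed, consisting of a uniform priority that sets the visiting order, an i.i.d.\ sequence from $\varphi$, and extra coins. The residual $u_i$ is the first term $u$ of that sequence with $\tilde z_i+u\in\cY$ or $\|u\|\le R/2$. Let $U^0$ be the set of vertices whose first term has norm above $R/2$. Vertices outside $U^0$ always have weight $1$.

\begin{lemma}\label{lem:acc}
The ideal process has the following properties, uniformly over $r\in[\rho n/2,2\rho n]$ and over such sets $\mathcal O$.

(i) $\Pr(y_i\notin\cY)=o(1/n)$, and the process can be coupled to agree with Step 2 w.h.p.

(ii) $\Pr(J_+(y_i/L)\ge s)\le n^{-s+o(1)}$, uniformly for $0\le s\le2$.

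(iii) $\Pr(\|y_i-Lz\|\le2R)\ge n^{-I_+(z)-o(1)}$ for fixed $z\in\mathbb R_+^2$.

(iv) Let $F=\sum_iF_i$, where $F_i\in\{0,1\}$ is a common function of $y_i$ and the coins of $i$. Let $\sm(r)$ be the mean of $F$ when $\mathcal O=\emptyset$; by symmetry it depends on the pilot only through $r$. If $|\hat r-r|\le\sqrt n$, then w.h.p.
\[
|F-\sm(\hat r)|\le L^7\sqrt{\sm(\hat r)+1}.
\]
\end{lemma}
\begin{proof}
An edge at $i$ contributes to $z_i-\kappa_i$ or $\tilde z_i-\kappa_i$ only if it lies in $\mathcal O$, leads to a pilot error, or leads to $U^0$. Each contribution has norm at most $1$. By Lemma~\ref{lem:basic}(i), both differences have norm at most $R$ except with negligible probability.

By convexity, $I_+(z)\ge1+\Omega(\dist(z,\cZ))$ outside $\cZ$. Lemma~\ref{lem:basic}(ii) thus gives $\dist(\kappa_i,L\cZ)\le R$ with probability $1-o(1/n)$. In that case the ideal draw has exactly the density \eqref{eq:draw}. Also $D\le2R$ w.h.p., so $\gamma(D)=1-o(1)$. This proves (i).

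Except with negligible probability, $J_+(y_i/L)\le I_+(\kappa_i/L)+\epsilon(\|u_i\|+R)/L$. Given the graph, $u_i$ has density at most $2\varphi$, so $\epsilon\|u_i\|\ge tL$ has probability at most $n^{-t+o(1)}$ for $t\le2$. Summing over the $O(L^2)$ profiles of norm at most $CL$ proves (ii). For (iii), use the event $\{\kappa_i=\lfloor Lz\rfloor,\ i\notin U^0\}$.

For (iv), let $T_j$ consist of $j$ and all vertices joined to $j$ in $\bar\bA$ by a path whose interior lies in $U^0$. Note that $i\in T_j$ if and only if $j\in T_i$. Except with negligible probability, degrees are at most $\Delta$ and components of $U^0$ have size at most $\sqrt L$, so all $|T_j|\le L^3$. By induction along the visiting order, changing the seed or pilot label of $j$ changes $F_i$ only for $i\in T_j$. Likewise, changing the entry $\{j,l\}$ changes $F_i$ only for $i\in T_j\cup T_l$. We use this locality three times.

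First take $\mathcal O=\emptyset$ and apply Efron--Stein. Resampling the seed of $j$ contributes at most $L^3\sum_{i\in T_j}F_i$. Resampling the entry $\{j,l\}$ contributes at most $2L^3\sum_{i\in T_j\cup T_l}F_i$, and only if that entry changes. For fixed $j$, the conditional probabilities of such changes sum to at most $2\Delta$. Hence $\operatorname{Var}F\le L^8(\sm(r)+1)$.

Second, w.h.p. at most $L^3$ edges of $\bar\bA$ lie in $\mathcal O$. Erasing them changes $F$ by at most $2L^6$.

Third, take a uniform set of $r$ pilot errors and add one uniform new error $j$, changing $F$ to $F'$. Then $F-F'\le\sum_{i\in T_j}F_i$, where $j$ is uniform over $n-r$ vertices given the first run. Similarly $F'-F\le\sum_{i\in T_j}F_i'$, where $j$ is uniform over $r+1$ vertices given the second run. Therefore
\[
|\sm(r+1)-\sm(r)|\le L^4\big(\sm(r)+\sm(r+1)+1\big)/n.
\]
Iterating gives $|\sm(r)-\sm(\hat r)|=O(L^4(\sm(\hat r)+1)/\sqrt n)$. Since $\sm\le n$, the three bounds prove (iv).
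\end{proof}

Let $\tau_i$ be the sign that minimizes $J_\pm(y_i/L)$, with ties broken by a fair coin, and put $S_i=\max_\pm J_\pm(y_i/L)$. If $\tau_i$ is wrong, then $J_+(y_i/L)=S_i$. If $y_i\in\cY$, then $S_i\ge\Gamma-o(1)$. Hence
\begin{equation}\label{eq:wrong}
\Pr(\tau_i\text{ is wrong})\le n^{-\min(\Gamma,2)+o(1)}+o(1/n).
\end{equation}
For $\Gamma>1$, all labels are correct w.h.p., and we output a sample of $Q_{\bm\tau}$. From now on, $\Gamma<1$.

\subsection{The Template}\label{app:template}
Draw $\bs^0$ uniformly and $\bB\sim Q_{\bs^0}$. Let $\bar\bs$ be the pilot estimate of Step 1 computed from $\bB$. Put $\bar\bB=\bar\bs\cdot\bB$, and let $X_i$ and $X_i^0$ be the row sums of $\bar\bB$ and $\bs^0\cdot\bB$.

\begin{lemma}\label{lem:template}
W.h.p., $\big||X_i|-|X_i^0|\big|\le R$ for all $i$. Moreover, fix $c>0$, and let $q_i$ be functions of $(\bB,\bar\bs)$ with $0\le q_i\le n^{-c}e^{-\beta|X_i|}$. Then there is a law $\nu$ on $\{\pm1\}^n$, depending on $(\bB,\bar\bs)$, with the following property. Given $(\bB,\bar\bs)$, draw $\bm\tau'\sim\nu$ and signs $\chi_i$ with $\Pr(\chi_i=-1)=q_i$, all independently. The unconditional law of $(\bm\tau'\bm\chi)\cdot\bB$ is within $o(1)$ of $Q_{\one}$ in total variation.
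\end{lemma}
\begin{proof}
\emph{Typical templates.} W.h.p. all degrees are at most $CL$, some degree exceeds $2R$, and the error set $S^0$ of $\bar\bs$, up to global sign, has size at most $2\rho n$. Apply Lemma~\ref{lem:basic}(i) to the edges used by the pilot, and then to the remaining edges into $S^0$. W.h.p. every vertex has at most $R/5$ neighbors in $S^0$. This proves the first claim, and gives $|X_i-X_i^0|\le R$ for $i\notin S^0$.

Call $i$ \emph{weak} if $X_i<\bar xL/2$. Let $\mathcal W_j$ be the set of $i\ne j$ for which $X_i^0$, with term $j$ omitted, is below $2\bar xL/3$. This set is independent of the edges at $j$ and contains all weak vertices outside $S^0\cup\{j\}$. All the $\mathcal W_j$ lie in $\{i:X_i^0<3\bar xL/4\}$, which w.h.p. has size at most $n^{1-\Omega(1)}$. By Lemma~\ref{lem:basic}(i) again, w.h.p. every vertex has at most $R/2$ weak neighbors. We assume these properties; for other templates $\nu$ is arbitrary.

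\emph{A modified posterior.} Given $(\bB,\bar\bs)$, the set $S$ with $\bs^0=\bar\bs^S$ has law
\[
\Pi(S)\propto\exp\Big(-\beta\sum_{i\in S}X_i+2\beta\sum_{\{i,j\}\subseteq S}\bar B_{ij}\Big).
\]
Let $d_i(S)$ count the neighbors of $i$ in $S$, and call $S$ \emph{sparse} if all $d_i(S)\le R$. The law $\Pi$ is invariant under complementation, and $S$ and $S^c$ are never both sparse. W.h.p. one of them is, namely $S^0$. Hence drawing $S$ from $\Pi(\cdot\mid\text{sparse})$ makes $\bar\bs^S\cdot\bB$ close in law to $\bs^0\cdot\bB\sim Q_{\one}$.

Put $\vartheta=(\log\log L)^{-1/2}$ and $\psi(d)=\min\{1,(R/d)^\vartheta\}$, with $\psi(0)=1$. Define $\tilde\Pi$ by replacing the second sum in $\Pi$ with
\[
G(S)=\sum_{\{i,j\}\subseteq S}\bar B_{ij}\,\psi(d_i(S))\,\psi(d_j(S)).
\]
Adding a vertex $i$ to $S$ creates new terms of total size at most $d_i\psi(d_i)\le CL(R/CL)^\vartheta=o(L)$. Each neighbor $j$ of $i$ changes the old terms by at most $d_j|\psi(d_j+1)-\psi(d_j)|\le\vartheta$. Therefore, uniformly over \emph{all} $S$ and $i\notin S$,
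\begin{equation}\label{eq:ratio}
\tilde\Pi(S\cup\{i\})/\tilde\Pi(S)=e^{-\beta X_i}n^{o(1)}.
\end{equation}
Under $\tilde\Pi$, a vertex that is not weak thus lies in $S$ with probability $n^{-\Omega(1)}$, whatever the other vertices do. The probability that some vertex has more than $R/2$ such neighbors in $S$ is at most $n(CLn^{-\Omega(1)})^{R/2}=o(1)$. So $\tilde\Pi$ is concentrated on sparse sets, where it is proportional to $\Pi$. It follows that $\TV(\tilde\Pi,\Pi(\cdot\mid\text{sparse}))=o(1)$.

\emph{Removing independent noise.} Regard $\tilde\Pi$ as the law of $\bar\bs^S$. It remains to choose $\nu$ so that $\bm\tau'\bm\chi\sim\tilde\Pi$. Inverting the flip channel in each coordinate gives the signed measure of total mass one
\[
\nu(\bx)=\tilde\Pi(\bx)\prod_i\frac{1-q_i}{1-2q_i}\sum_{T\subseteq[n]}W(T),\qquad
W(T)=\frac{\tilde\Pi(\bx^T)}{\tilde\Pi(\bx)}\prod_{i\in T}\frac{-q_i}{1-q_i}.
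\]
We show that it is positive. Fix $\bx$. By \eqref{eq:ratio}, $|W(T)|\le n^{-c|T|/2}$. Join two vertices when their distance in $\bB$ is at most $3$. Closed neighborhoods in this new graph have size at most $d=L^4$. Each term of $G$ depends on a clique of this graph, so $W(T)$ factors over the components of $T$.

Let $Z(V)=\sum_{T\subseteq V}W(T)$, so that $Z(\emptyset)=1$. We prove by induction on $|V|$ that $Z(V)\ge e^{-1/d}Z(V\setminus\{i\})>0$ for all $i\in V$. Splitting off the component of $i$ gives
\[
Z(V)=Z(V\setminus\{i\})+\sum_{i\in T\subseteq V,\ T\text{ connected}}W(T)\,Z(V\setminus N[T]),
\]
where $N[T]$ is the closed neighborhood of $T$. By induction, $0<Z(V\setminus N[T])\le e^{|T|}Z(V\setminus\{i\})$. Thus
\[
\Big|\frac{Z(V)}{Z(V\setminus\{i\})}-1\Big|\le\sum_{k\ge1}(e^2dn^{-c/2})^k\le\frac1{2d}.
\]
Since $1-1/(2d)\ge e^{-1/d}$, the induction is complete.
\end{proof}

\subsection{Matching and Calibration}\label{app:match}
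\emph{Constants.} Choose $b_1\in(b,b^*)$. On $[H(0),1]$ we have $\Psi\ge\min(1,\Phi_{b_1})>\Phi_b$, and the last two functions are continuous. Since $\Psi$ is right-continuous at $1$, we can fix a small $c>0$ with $H(0)+5c<\Gamma$ and
\begin{equation}\label{eq:gap}
\Psi(s+5c)\ge\Phi_b(s)+2c\qquad\text{for }H(0)\le s\le1-4c.
\end{equation}
Take a grid $0=x_0<\dots<x_M$ with $H(-x_M)=1-4c$. Make it so fine that $H(x)$ and $\beta x$ each vary by at most $c/2$ on every grid interval. Note that $H<1$ on $[0,x_M]$. Put
\[
s_m=H(-x_m)+5c,\qquad V_m=\max\{1,n^{1-s_m}\}.
\]

\emph{Template classes.} The class of template vertex $i$ is the largest $m$ with $|X_i|\ge x_mL$. Let $N_m$ be the class sizes. Set $q_i=q^{(m)}:=n^{-\beta x_m-2c}$ in class $m<M$, and $q_i=0$ in class $M$. These rates satisfy the hypothesis of Lemma~\ref{lem:template}, which supplies $\bm\tau'$. Applying Lemma~\ref{lem:basic}(iv) at the midpoints of the grid shows that, w.h.p., for all $m<M$,
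\begin{equation}\label{eq:sizes}
N_m\ge n^{1-\min\{H(x_m),H(x_{m+1})\}-c},\qquad N_mq^{(m)}\ge n^{1-H(-x_m)-3c}\ge n^cV_m.
\end{equation}
The same lemma gives $\sum_{l\ge m}N_l\le n^{1-H(x_m)+o(1)}$ w.h.p. when $x_m>\bar x$. We condition on a template with these properties.

\emph{Grades.} For $s\in\{s_1,\dots,s_M\}$, we define when a real vertex \emph{passes level} $s$.
\begin{itemize}
\item If $s<\bar s$, it passes when $S_i>s$. If it fails and $y_i\in\cY$, compactness gives $J_+(y_i/L)\ge\Psi(s)-o(1)$. By Lemma~\ref{lem:acc}(i,ii), w.h.p. at most $n^{1-\min(1,\Psi(s))+o(1)}$ vertices fail.
\item If $s\ge\bar s$, let $z$ attain the second minimum in \eqref{eq:Psi}, and put $s'=\min(s,J_-(z))$. The vertex passes when $S_i\ge s'-2\epsilon R/L$ and an independent coin of bias $n^{s'-s}$ succeeds. By \eqref{eq:gap}, $\Psi(s)>-1$. By Lemma~\ref{lem:acc}(iii,iv), w.h.p. at least $n^{1+\Psi(s)-o(1)}$ vertices pass.
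\end{itemize}
In both cases, Lemma~\ref{lem:acc}(ii) bounds the probability of passing with a wrong label by $n^{-s+o(1)}$.

The grade of a vertex is the largest $m$ for which it passes level $s_m$, or $0$ if there is none. Let $n_g$ count the vertices of grade $g$, and let $E_g$ count those with wrong labels. Then $\bE E_g\le n^{1-s_g+o(1)}$, where for $g=0$ we use \eqref{eq:wrong}. In particular $E_M=0$ w.h.p., because $s_M=1+c$. Let $\hat E_g$ be the prediction $\sm(\hat r)$ for $F=E_g$. It is a function of $\hat r$ and public parameters, and w.h.p.
\begin{equation}\label{eq:pred}
E_g,\ \hat E_g\le n^{o(1)}V_g,\qquad |E_g-\hat E_g|\le n^{o(1)}\sqrt{V_g}.
\end{equation}

\emph{Matching.} W.h.p., for each $m\ge1$, at least $\sum_{l\ge m}N_l$ vertices pass level $s_m$. Indeed, if $x_m\le\bar x$, then by \eqref{eq:gap} at most $n^{1-H(x_m)-2c+o(1)}$ vertices fail, and this is less than $N_{m-1}$. If $x_m>\bar x$, then at least $n^{1+\min(0,\Psi(s_m))-o(1)}$ vertices pass, and \eqref{eq:gap} gives $\min(0,\Psi(s_m))>-H(x_m)$.

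Sort template vertices by class and real vertices by grade, breaking ties uniformly at random on both sides. Let $\pi$ match the two lists in order. Class $m$ then receives only grades $g\ge m$. In particular, class $M$ w.h.p. receives no wrong label.

\emph{Calibration.} Let $N_{m,g}$ be the number of vertices of grade $g$ matched to class $m<M$. Let $Y_m$ be the number of wrong labels matched to that class, and predict it by $\hat Y_m=\sum_{g:\,n_g>0}N_{m,g}\hat E_g/n_g$. Given the grades and labels, $Y_m$ is a sum of independent hypergeometric variables, with mean $\sum_gN_{m,g}E_g/n_g$ and variance at most $\sum_{g\ge m}E_g$. By \eqref{eq:sizes} and \eqref{eq:pred}, w.h.p.
\[
Y_m,\ \hat Y_m=o(N_mq^{(m)}),\qquad |Y_m-\hat Y_m|=o\big(\sqrt{N_mq^{(m)}}\big).
\]
Now flip each label matched to class $m$ independently with probability
\[
f_m=\frac{N_mq^{(m)}-\hat Y_m}{N_m-2\hat Y_m}=(1+o(1))\,q^{(m)},
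\]
taking $f_m=0$ if this expression is not a probability. Conditionally on everything before the flips, the new error count is a sum of independent Bernoulli variables. Its mean is $N_mq^{(m)}+(1-2f_m)(Y_m-\hat Y_m)$, and its variance is $N_mf_m(1-f_m)\to\infty$. By the normal approximation, it is within $o(1)$ of $\operatorname{Bin}(N_m,q^{(m)})$ in total variation. The flips in different classes are independent.

\emph{Conclusion.} Let $\chi_i=\tau_{\pi(i)}$ after the flips. The law of $\bm\chi$ is invariant under permutations within classes, so it is determined by the joint law of the class counts. Given the template, $\bm\chi$ is therefore within $o(1)$ of the product law in Lemma~\ref{lem:template}, and it is independent of $\bm\tau'$.

Now remove the conditioning on Step 1. The input law and the construction are invariant under relabeling the real vertices. Hence $\pi$ is uniform and independent of $(\bB,\bm\tau',\bm\chi)$. By \eqref{eq:out}, the output is $(\bm\tau'\bm\chi)\cdot\bB$ relabeled by $\pi$, so its law is within $o(1)$ of $Q_{\one}$. Steps 3 and 4 are post-processing, and the theorem follows. \hfill$\square$

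\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Since $b^*<\infty$, we have $\Gamma<1$. Suppose that a private synthesizer exists. Conjugating it by a uniformly random permutation and sign change preserves privacy and accuracy, so we may assume that it is equivariant.

Let $\tilde P_\pm$ be the output laws for $\bs=(\pm1,1,\dots,1)$. They are exchanged by negating the first row and column. Given $\kappa_1=\kappa$, the input has the same law under both labelings. Let $K(\mathcal E\mid\kappa)$ be the resulting probability of an output event $\mathcal E$.

\subsection{Two Consequences of Privacy and Accuracy}
Given its profile, the first row is a uniform arrangement of its entries. Inputs conditioned on $\kappa$ and $\kappa'$ can therefore be coupled to differ at $\|\kappa-\kappa'\|$ pairs. Group privacy gives
\[
K(\mathcal E\mid\kappa')\ge e^{-\epsilon\|\kappa-\kappa'\|}K(\mathcal E\mid\kappa)-\frac{1}{n(e^\epsilon-1)}.
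\]
Suppose that $\kappa/L\to z$ and $K(\mathcal E\mid\kappa)\ge n^{-t-o(1)}$. Take $\kappa'/L$ converging to the minimizer in the definition of $J_\pm(z)$. Lemma~\ref{lem:basic}(ii) then shows, for either sign, that
\begin{equation}\label{eq:transfer}
t+J_\pm(z)<1\quad\Longrightarrow\quad\tilde P_\pm(\mathcal E)\ge n^{-t-J_\pm(z)-o(1)}.
\end{equation}

Next, let $\mathcal G$ be a permutation-invariant output event with $Q_{\one}(\mathcal G)\to1$, on which all degrees are at most $\Delta$. Let $\mathcal F$ be the union of $\mathcal G$ and its image under negating the first row and column. Then
\begin{equation}\label{eq:typical}
\kappa/L\to z,\quad\min(I_+(z),I_-(z))<1\quad\Longrightarrow\quad K(\mathcal F\mid\kappa)\to1.
\end{equation}
Indeed, by symmetry we may assume $I_+(z)<1$. Exchangeability under $\bs=\one$ gives $K(\mathcal G^c\mid\kappa)=\bE[N_\kappa\ind\{\tilde\bA\notin\mathcal G\}]/\bE N_\kappa$. This tends to zero by Cauchy--Schwarz and Lemma~\ref{lem:basic}(iii).

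Let $X_i$ now denote the row sums of the output. On $\mathcal G$, negating the first row and column changes at most $\Delta+1$ of them. Suppose that $\mathcal G$ allows at most $n^{1-\alpha}$ row sums in a set $\mathcal X$, where $\alpha<1$. Then $\mathcal F$ allows at most $2n^{1-\alpha}$, and exchangeability gives
\begin{equation}\label{eq:exch}
\tilde P_+(\mathcal F,\ X_1\in\mathcal X)\le2n^{-\alpha}.
\end{equation}

Since $b>b^*$, some $s\in(0,1]$ satisfies $\Psi(s)<\min(1,\Phi_b(s))$. We treat the two branches of $\Psi$ in turn.

\subsection{The Case $s\le\bar s$}
Let $z\in\cZ$ attain the first minimum in \eqref{eq:Psi}. We first make its constraints strict. Because $\Gamma<1$, there is a point $z_+$ with $I_+(z_+)<1$ and $J_\pm(z_+)<1$: take a minimizer defining $\Gamma$, swap its coordinates if needed, and move it slightly toward $\mu_+$. Move $z$ slightly toward $z_+$ if $I_+(z)\le1$, and toward the mirror image of $z_+$ otherwise. By convexity and continuity, the new point satisfies
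\[
\min(I_+(z),I_-(z))<1,\qquad J_\pm(z)<1,\qquad J_+(z)<\Phi_b(J_-(z)).
\]
We can therefore choose $x\in(-\bar x,\bar x)$ and numbers $\alpha_\pm$ with $J_\pm(z)<\alpha_\pm<\min(1,H(\pm x))$.

Besides the degree bound, let $\mathcal G$ require that at most $n^{1-\alpha_+}$ vertices have $X_i\le xL$ and at most $n^{1-\alpha_-}$ have $X_i\le-xL$. Lemma~\ref{lem:basic}(iv) and Markov's inequality give $Q_{\one}(\mathcal G)\to1$. By \eqref{eq:exch} and symmetry,
\[
\tilde P_+(\mathcal F,\ X_1\le xL)\le2n^{-\alpha_+},\qquad \tilde P_-(\mathcal F,\ X_1\ge xL)\le2n^{-\alpha_-}.
\]
By \eqref{eq:typical}, one of these two events has probability at least $1/3$ under $K(\cdot\mid\lfloor Lz\rfloor)$. Applying \eqref{eq:transfer} with $t=0$ gives a contradiction.

\subsection{The Case $s>\bar s$}
Here $-1<\Psi(s)<0$ and $\Psi(s)<\Phi_b(s)$. Hence some $x>\bar x$ has $H(-x)\ge s$ and $H(x)<-\Psi(s)$. By continuity, choose $\alpha_-\in(\bar s,s)$ and $\alpha_+$ with
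\[
H(x)<\alpha_+<-\Psi(\alpha_-).
\]
Besides the degree bound, let $\mathcal G$ require that at least $n^{1-\alpha_+}$ vertices have $X_i\ge xL$ and at most $n^{1-\alpha_-}$ have $X_i\le-xL$. Again $Q_{\one}(\mathcal G)\to1$. For $\mathcal E=\mathcal F\cap\{X_1\ge xL\}$, exchangeability and \eqref{eq:exch} give
\[
\tilde P_+(\mathcal E)\ge\tfrac12n^{-\alpha_+},\qquad\tilde P_-(\mathcal E)\le2n^{-\alpha_-}.
\]
Only $O(L^2)$ profiles have norm at most $CL$, and the others have total probability at most $n^{-2}$. So along a subsequence there are profiles with $\kappa/L\to z$ and $K(\mathcal E\mid\kappa)=n^{-t+o(1)}$, where $t\ge0$ and $I_+(z)+t\le\alpha_+$. By \eqref{eq:transfer}, $t+J_-(z)\ge\alpha_-$. Therefore
\[
-\Psi(\alpha_-)\le I_+(z)+(\alpha_--J_-(z))^+\le I_+(z)+t\le\alpha_+,
\]
a contradiction. \hfill$\square$

\section{Proofs for the Cost of Privacy}\label{app:props}
The dual norm is $\|t\|_*=\max\{|t[1]|,|t[2]|,|t[1]-t[2]|\}$. Convex duality gives
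\begin{equation}\label{eq:dual}
J_\pm(y)=\max_{\|t\|_*\le\epsilon}\{\langle t,y\rangle-\Lambda_\pm(t)\},\qquad \Lambda_\pm(t)=\sum_k\mu_\pm[k]\,(e^{t[k]}-1).
\end{equation}
At an interior point $z$, we thus have $J_\pm(z)=I_\pm(z)$ exactly when $\|\nabla I_\pm(z)\|_*\le\epsilon$. In that case the tangent plane of $I_\pm$ at $z$ lies below $J_\pm$.

\subsection{Proof of Proposition~\ref{prop:free}}
Let $z_t=(a\zeta e^t,a(1-\zeta)e^{-t})$ and $x(z)=z[1]-z[2]$. Direct calculation gives
\[
I_\pm(z_t)=H_a(\pm x(z_t)),\qquad\nabla I_-(z_t)=(t,-t),\qquad\nabla I_+(z_t)=(t-\beta,\beta-t),\qquad I_-(z)-I_+(z)=\beta x(z).
\]
Also $z_\beta=\mu_+$, and $t^*$ is defined by $I_-(z_{t^*})=1$. Both rates at $z_{\beta/2}$ equal $a(\sqrt{1-\zeta}-\sqrt\zeta)^2<1$. Hence $\Gamma<1$, $t^*>\beta/2$ and $\Phi_a(1)<1$.

\emph{Upper bound.} We show that $\Psi(1)\le\Phi_a(1)$, with strict inequality when $\epsilon<2t^*$, that is, when $J_-(z_{t^*})<1$. By Lemma~\ref{lem:curves}(ii), this gives $b^*\le a$ and $b^*<a$, respectively.

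If $t^*<\beta$, then $\Phi_a(1)=I_+(z_{t^*})>0$, so we may assume $\bar s>1$. Use $z_{t^*}$ in \eqref{eq:Psi}. For strictness, use $z_t$ with $t$ slightly larger.

If $t^*\ge\beta$, then $\bar s\le1$ and $\Phi_a(1)=-I_+(z_{t^*})$. The function
\[
I_+(z)+(1-I_-(z))^+=\max\{I_+(z),\,1-\beta x(z)\}
\]
has the unique minimizer $z_{t^*}$. Replacing $I_-$ by $J_-$ can only increase it, and does so strictly at $z_{t^*}$ when $J_-(z_{t^*})<1$.

\emph{Lower bound.} Let $\epsilon\ge2t^*$ and $s=I_-(z_t)$ with $0<t\le t^*$. If $t\ge\beta$, then $J_-(z_t)=s\ge\bar s$, so $\Psi(s)\ge-I_+(z_t)=\Phi_a(s)$.

If $\beta-t^*\le t<\beta$, both tangent planes at $z_t$ are valid lower bounds. The one for $J_-$ shows that $J_-(z)\le s$ implies $x(z)\le x(z_t)$. The one for $J_+$ then gives $J_+(z)\ge I_+(z_t)>0$. Hence $s<\bar s$ and $\Psi(s)\ge\Phi_a(s)$.

Finally, if $t<\beta-t^*$, monotonicity and the previous case give $\Psi(s)\ge I_+(z_{\beta-t^*})=1$. Thus $b=a$ is admissible in \eqref{eq:bstar}. \hfill$\square$

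\subsection{Proof of Proposition~\ref{prop:high}}
Put $\lambda_0=\min(J_++J_-)>0$ and $\lambda_1=\max(J_--I_+)$. By \eqref{eq:Psi} and Lemma~\ref{lem:curves}(i), $\Psi(s)+s\ge\lambda_0$ for all $s$, and $\Psi(s)+s\le\lambda_1$ for $s\ge\bar s$. Using \eqref{eq:dual}, with $t=\pm(\epsilon/2,-\epsilon/2)$ for the first bound, we get
\[
\lambda_0\ge2a\big(1-\zeta e^{\epsilon/2}-(1-\zeta)e^{-\epsilon/2}\big),\qquad
\lambda_1=\max_{\|t\|_*\le\epsilon}\big(\Lambda_+(t)-\Lambda_-(t)\big)=a\theta(e^\epsilon-1).
\]
Hence both $\lambda_0$ and $\lambda_1$ are $(1+o(1))a\theta\epsilon$ as $\epsilon\to0$.

For the target, let $s=H_b(-x)$. If $|x|\le\bar x$, convexity gives $\Phi_b(s)+s=H_b(x)+H_b(-x)\le\beta\bar x$. If $x\ge\bar x$, then $\Phi_b(s)+s=\beta x$. For small $b$, the maximum of $\Phi_b(s)+s$ over $(0,1]$ is therefore attained at $s=1$. It equals $\beta x_b$, where $x_b>\bar x$ solves $H_b(-x_b)=1$. Since $H_b(-x)=bH_1(-x/b)$ and $H_1(-y)\sim y\log y$ as $y\to\infty$, we have $x_b\sim1/\log(1/b)$ as $b\to0$.

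Every small $b$ with $\beta x_b\le\lambda_0$ is admissible in \eqref{eq:bstar}, so $b^*>0$. For small $\epsilon$ we have $\bar s\le\lambda_1<1$. Admissibility at $s=1$ then forces $\Phi_b(1)\le\lambda_1-1$, that is, $\beta\bar x<\beta x_b\le\lambda_1$. Thus $b^*\to0$ and $\lambda_0\le\beta x_{b^*}\le\lambda_1$, which gives $\log(1/b^*)\sim\beta/(a\theta\epsilon)$. \hfill$\square$

\end{document}
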